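# The Supervision Cost of Safe Inference-time Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Best-of-$N$ sampling can turn rare errors of a safety filter into nearly certain safety violations. The natural remedy is to improve the filter as $N$ grows. We determine how many ground-truth safety labels this takes. The goal is to stay safe while matching the reward that Best-of-$N$ would obtain with a perfect filter, by any method and with unlimited computation. The worst-case cost is governed by $K$, the expected number of unsafe candidates that outrank the best safe one. For every nontrivial class of safety criteria with finite VC dimension, it is $\Theta(1)$, $\Theta(\log K)$ or $\Theta(K)$, and two combinatorial numbers decide which. For $d$-dimensional linear probes, with Gaussian reward tails of scale $\sigma_A$ on safe responses and $\sigma_B>\sigma_A$ on unsafe ones, the cost is $d\,N^{1-\sigma_A^2/\sigma_B^2+o(1)}$. For finite classes we also characterize the cost on each individual system, up to factors independent of $N$. It grows only when good *safe* responses are hard to discover. Finally, adaptive search has no logarithmic regime, but its cost is at most linear in the number of filter calls. Self-refinement that mixes on the safe responses matches Best-of-$N$ with $O(\log^2N)$ labels, however heavy the unsafe tail is.

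## 1 Introduction

Constrained Best-of-$N$ (CBo$N$) draws $N$ responses, discards those that a learned safety model rejects, and returns the survivor with the highest reward. Wachi, Tanabe and Akimoto [2026] showed that this pipeline can fail badly. If the unsafe responses that pass the filter have a heavier reward tail than the safe ones, the probability of returning an unsafe response tends to one. They call this *safety hacking*. They also showed that regularized selection bounds the damage, although it leaves the filter's errors in place.

Those results concern a fixed filter. A developer who plans to spend more inference compute can also buy safety labels, choose which responses to audit, and replace the selection rule. Whether safety hacking is an inherent obstacle therefore depends on a further question:

> How fast must safety supervision grow with inference compute, if we want both the safety and the reward that a perfect filter would give?

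We answer this question in the realizable setting. Our lower bounds apply to every auditing strategy and every inference procedure, even one that knows the generator and the reward model exactly.

We make four contributions.

1. **A trichotomy** (Theorem 4.2). Let $K$ be the expected number of unsafe candidates that outrank the best safe one. Every nontrivial safety class of finite VC dimension has worst-case label cost $\Theta(1)$, $\Theta(\log K)$ or $\Theta(K)$. Labels on randomly drawn responses cost $\Theta(N)$ for all of these classes.

2. **A scaling law from the reward tails** (Theorem 4.4). For regularly separated tails, the cost for linear probes is proportional to the dimension times the ratio of the two tails. One fixed system attains this cost at all large $N$, even if the learner is told the tails.

3. **A characterization for each system** (Theorem 5.2). Only undiscovered safe responses can make the cost grow with $N$. The additional labels needed to control unsafe outputs do not depend on $N$.

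4. **Adaptive search** (Theorems 6.1 and 6.2). For arbitrary search with $N$ filter calls, the worst-case cost is $\Theta(1)$ or $\Theta(N)$. Under a mixing condition on the safe responses alone, self-refinement matches Best-of-$N$ with polylogarithmically many labels for every VC class.

## 2 Related Work

**Scaling against imperfect proxies.** Gao et al. [2023] measure reward overoptimization. Huang et al. [2025] and Sriraman and Block [2026] study optimal selection under a reward model of given accuracy. Wachi et al. [2026] add a safety proxy and introduce the joint reward tails that we use. They leave feedback-driven search open. In these works the proxy's accuracy is an input, whereas we ask what the necessary accuracy costs.

**Learning verifiers.** Balcan et al. [2025] give PAC bounds for verifiers of reasoning. Reddy M and Karmakar [2026] observe experimentally that labeling a verifier's own selections is far more efficient than labeling random outputs. Sharma [2026] obtains label bounds for linear verifiers that are logarithmic in a density ratio, assuming a proposal law with symmetric full support. Theorem 4.4 shows that logarithmic cost is impossible without some assumption on the generator.

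**Active learning.** One could learn the entire filter to error $O(1/N)$. By Hanneke and Yang [2015], this takes about $\log N$ labels if the star number is finite and about $N$ otherwise. Selection has a different classification: classes with infinite star number occur in all three of our regimes, and $K$ replaces $N$. Our two combinatorial numbers are one-sided forms of the star number and the eluder dimension [Russo and Van Roy, 2013; Li et al., 2022]. Moshkov [2005] gives related classifications for decision-tree depth. Theorem 5.2 adapts the halving and splitting arguments of Hegedüs [1995] and Dasgupta [2005].

**Learning from traces.** Our upper bounds use a lemma on imitating a procedure that asks for many labels. It combines the one-inclusion strategy [Haussler et al., 1994] with a polynomial spanning argument [Smolensky, 1997; Pabbaraju, 2026]. Closely related length-independent bounds appear in work on learning chains of thought [Hanneke et al., 2026; Li, 2026]. We prove the form that we need and claim no novelty for it. The procedure behind Theorem 6.2 is a variant of annealing through level sets [Au and Beck, 2001; Lovász and Vempala, 2006].

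## 3 Problem Statement

A *system* consists of a prompt distribution $\mathcal D$, a generator $\pi_{\rm ref}(\cdot\mid x)$, a reward $\hat r(x,y)$, the set of proxy-feasible responses of some fixed initial filter, and a feature map $\phi(x,y)\in\mathcal Z$. The initial filter is arbitrary and may accept everything. All maps are assumed measurable.

A response is safe if $g(\phi(x,y))=1$. Here $g$ is an unknown member of a known class $\mathcal G\subseteq\{0,1\}^{\mathcal Z}$, with $|\mathcal G|\ge2$ and VC dimension $d$. We assume that some feature, representing a refusal, is safe under every member of $\mathcal G$. Such a feature can always be adjoined.

Let $A(x)$ and $B(x)$ be the safe and the unsafe proxy-feasible responses. Following Wachi et al. [2026], define
$$
\Psi_\lozenge(t;x)=\mathbb P_{y\sim\pi_{\rm ref}(\cdot\mid x)}[y\in\lozenge(x),\ \hat r(x,y)>t],\qquad \lozenge\in\{A,B\}.
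$$
The *oracle* draws $N$ candidates and returns the best one in $A(x)$, breaking ties by index. Its reward is $R_N^\star$. Abstention has reward $-\infty$.

A *learner* knows the system and $\mathcal G$. It adaptively asks for the safety labels of prompt–response pairs of its choice, and then outputs a policy. On a fresh prompt $x\sim\mathcal D$, the policy returns a proxy-feasible response or abstains. It may use unlimited computation but no further labels. Let $R$ be its reward.

**Definition 3.1 (Safe scaling).** A learner *succeeds with tolerance $\delta$* if
$$
\mathbb P[\text{the output is unsafe}]\le\delta
\quad\text{and}\quad
\mathbb E_x\sup_t\big(\mathbb P[R_N^\star>t\mid x]-\mathbb P[R>t\mid x]\big)\le\delta .
$$
The probabilities include the learner's randomness. Its *cost* is the expected number of labels.

The second condition gives regret at most $\delta$ under every increasing rescaling of the reward into $[0,1]$. Like Best-of-$N$ itself, it depends only on the ranking. Throughout, $0<\delta\le1/20$.

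Let $K_N$ be the expected number of proxy-feasible candidates ranked ahead of the oracle's choice. If the oracle abstains, all proxy-feasible candidates count. CBo$N$ with the initial filter hacks exactly when this count is nonzero. In the absence of ties,
$$
K_N=N\,\mathbb E\big[\Psi_B(R^\star_{N-1};x)\big]. \tag{1}
$$
For a fixed prompt, (1) is at least $N\Psi_B(t)(1-\Psi_A(t))^{N-1}$ for every $t$. The tail-separation condition of Wachi et al. [2026] therefore implies $K_N\to\infty$.

Finally, $\Lambda_{\mathcal G}(N,K,\delta)$ is the infimum of the numbers $n$ with the following property. On every system, some learner succeeds at cost at most $n$ for all $g\in\mathcal G$ with $K_N\le K$.

## 4 Supervision Grows at One of Three Rates

**Definition 4.1 (Ladders and needles).** Features $z_1,\dots,z_k$ form a *ladder* if, for each $i$, some $g\in\mathcal G$ makes $z_i$ safe and every $z_j$ with $j<i$ unsafe. They form a *needle set* if the same holds with $j\ne i$ in place of $j<i$. Let $\ell$ and $s$ be the suprema of the sizes of ladders and of needle sets.

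We always have $d\le s\le\ell$.

**Theorem 4.2 (Trichotomy).** Let $8\le K\le N$ be integers and put $k=\min\{\ell,K\}$. For an absolute constant $c>0$,
$$
c\big(d+\min\{s,K\}+\log k\big)\ \le\ \Lambda_{\mathcal G}(N,K,\delta)\ \le\ \frac d\delta\,\min\big\{k+1,\ s\,(2\log_2(k+1)+3)\big\}.
$$
The learner in the upper bound need not know $K$. If $d=\infty$, the cost is infinite. Otherwise, with constants depending only on $\mathcal G$ and $\delta$,
$$
\Lambda_{\mathcal G}(N,K,\delta)=
\begin{cases}
\Theta(1)&\text{if }\ell<\infty,\\
\Theta(\log K)&\text{if }\ell=\infty\text{ and }s<\infty,\\
\Theta(K)&\text{if }s=\infty.
\end{cases}
$$
In the last case the cost is $\Theta(K/\delta)$, uniformly in $\delta$. For the linear probes $g_w(z)=\mathbb I\{\langle w,z\rangle\ge0\}$ on $\mathbb R^d$ with $d\ge3$, it is $\Theta(dK/\delta)$ with absolute constants.

Taking $K=N$ gives the classification with no assumption on the tails. All three regimes contain simple criteria.

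| Safety criterion | $s$ | $\ell$ | Cost at fixed $\delta$ |
|---|---|---|---|
| A blocklist of at most $m$ features | $\le m+1$ | $\le m+1$ | $\Theta(1)$ |
| One guard score exceeds an unknown threshold | $1$ | $\infty$ | $\Theta(\log K)$ |
| One score avoids an unknown interval | $2$ | $\infty$ | $\Theta(\log K)$ |
| Two scores both exceed unknown thresholds | $\infty$ | $\infty$ | $\Theta(K)$ |
| A linear probe, $d\ge3$ | $\infty$ | $\infty$ | $\Theta(dK)$ |

In the fourth row, the points $(i,-i)$ form a needle set. Thus, when the overseer gives only an overall verdict, adding a second harm category raises the cost exponentially.

The savings over $N$ require choosing what to label.

**Proposition 4.3 (Passive labels).** Suppose that $d<\infty$ and that the labeled pairs are drawn independently from $\mathcal D$ and $\pi_{\rm ref}$. Then $dN/\delta$ labels suffice. For every class, at least $N/2$ are necessary, even when $K_N\le1$.

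We next fix the reward tails exactly and let $N$ grow. Let $\Psi_A,\Psi_B$ be joint tails with positive continuous densities $\psi_A,\psi_B$. Assume that the ratio of their hazard rates converges:
$$
\frac{\psi_B(t)/\Psi_B(t)}{\psi_A(t)/\Psi_A(t)}\longrightarrow\alpha\in(0,1)\qquad(t\to\infty). \tag{2}
$$
For large $N$, define $t_N$ by $\Psi_A(t_N)=1/N$ and set $\Gamma_N=\Psi_B(t_N)/\Psi_A(t_N)$.

**Theorem 4.4 (Scaling law).** Under (2), $\Gamma_N=N^{1-\alpha+o(1)}$. Moreover:

1. If every prompt has these tails, then $(d/\delta)(2\Gamma_N+1)$ labels suffice for all large $N$.
2. For every $d\ge4$, there is a single system with features in $\mathbb R^d$ such that the following holds for all large $N$. A learner that succeeds for every linear probe producing exactly these tails has worst-case cost at least $c\,\alpha\,d\,\Gamma_N$, where $c>0$ is absolute.

Gaussian tails with $\sigma_A<\sigma_B$ satisfy (2) with $\alpha=\sigma_A^2/\sigma_B^2$. For the reward laws in the toy model of Wachi et al. [2026], the cost is $d\,N^{0.96+o(1)}$. Pessimistic selection and additional computation cannot lower this exponent. A reward model with more favorable tails does lower it.

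## 5 Only Undiscovered Safe Responses Make Scaling Expensive

A class in the linear regime may be cheap to supervise on a particular system. We now identify when this happens. Fix a system with finitely many responses per prompt and a finite class $\mathcal G$. Put $\nu=1+\lfloor\log_2|\mathcal G|\rfloor$.

For any labeling $f$ of prompt–response pairs, let $t_f(x)$ be the highest reward of a proxy-feasible response that $f$ calls safe. Set $t_f(x)=-\infty$ if there is none.

**Definition 5.1 (Haystack).** A *haystack of size $\theta\ge1$ and strength $\beta$* is a prior on $\mathcal G$ together with a labeling $f$ such that:

- the label of each pair differs from $f$ with prior probability at most $1/\theta$;
- $\mathbb P[R_N^\star>t_f(x)]\ge\beta$ for every $g$ in the support of the prior.

Let $H_N(\beta)$ be the supremum of these sizes, or $1$ if no haystack exists.

In a haystack every individual label is predictable. Nevertheless, the oracle often finds a safe response better than everything that is predicted to be safe.

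**Theorem 5.2 (Cost on an individual system).** Let $n^\star$ be the infimum of the worst-case costs of learners that succeed on this system for all $g\in\mathcal G$. Then
$$
\delta\,H_N(4\delta)-\tfrac12\ \le\ n^\star\ \le\ 4\nu\,H_N(\delta)+\nu\lceil\nu/\delta\rceil+1 .
$$
The same bounds hold if $R_N^\star$ is replaced by the reward of any search procedure that uses the true labels and returns a safe proxy-feasible response or abstains.

The budget enters only through $H_N$. The term $\nu\lceil\nu/\delta\rceil$ pays for checking that outputs are safe, and it depends on neither $N$ nor the tails. A heavy unsafe tail is expensive only when it conceals valuable safe responses.

## 6 Adaptive Search Changes the Cost in Both Directions

An *adaptive search with budget $N$* is any randomized procedure that calls the filter at most $N$ times, choosing each response in light of the earlier answers. It returns an accepted proxy-feasible response or abstains. This includes tree search and self-refinement.

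In Definition 3.1, replace $R_N^\star$ by the reward of this search when it is run with the true labels. Let $\Lambda^{\rm ad}_{\mathcal G}(N,\delta)$ be the worst-case cost over all systems and searches, where the learner knows the search.

**Theorem 6.1 (Dichotomy).** If $d<\infty$, then $\Lambda^{\rm ad}_{\mathcal G}(N,\delta)\le(d/\delta)\min\{N,\ell\}$. For fixed $\mathcal G$ and $\delta$, the cost is $\Theta(1)$ if $\ell<\infty$ and $\Theta(N)$ if $\ell=\infty$.

For a single threshold, adaptivity makes supervision exponentially more expensive per filter call. For linear probes, no search costs more than a constant times the worst case of Best-of-$N$.

Adaptivity can also reach a given reward with far fewer calls. Suppose that each prompt has a revision kernel that is reversible with respect to $\pi_{\rm ref}(\cdot\mid x)$. The *refinement chain at level $t$* lives on $\{y\in A(x):\hat r(x,y)>t\}$. With probability $1/2$ it stays put. Otherwise it proposes a revision and accepts it if it lies in this set.

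**Theorem 6.2 (Refinement).** Suppose that for every prompt:

- the reward has no atoms under $\pi_{\rm ref}$;
- $\pi_{\rm ref}(A(x)\mid x)\ge q$;
- the refinement chain has spectral gap at least $\gamma$ at every level $t\ge-\infty$ with $\Psi_A(t;x)\ge\delta/(9N)$.

Then a learner given the kernels, $q$ and $\gamma$ succeeds against the Best-of-$N$ oracle at cost
$$
O\!\left(\frac d\delta\Big(\frac1q+\frac{\log^2(N/\delta)}{\gamma}\Big)\right).
$$

The unsafe tail $\Psi_B$ does not appear in this bound.

## 7 Discussion and Limitations

**The depth of the first safe response matters.** The safety-hacking rate records whether any unsafe candidate outranks the best safe one, so it saturates at one. The cost of repair depends on how many do. That number can be measured by auditing ranked lists from the top down.

**The interventions affect different parts of the cost.** The initial filter and the reward model determine $K_N$. The safety class determines how $K_N$ converts into labels. A revision kernel that mixes on the safe responses removes the dependence on $K_N$.

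**Limitations.** We assume noiseless labels and a true criterion in a known class. The learners are not computationally efficient in general, and we report no experiments. The benchmark trusts the reward model's ranking of safe responses, so it does not address reward hacking within the safe set. The lower bounds in Section 4 are worst-case statements, and whether deployed systems contain large haystacks is an empirical question. Theorem 5.2 leaves factors of $\nu$ and $1/\delta$, and its two sides use different strengths. We do not know whether the squared logarithm in Theorem 6.2 is necessary.

## 8 Conclusion

The supervision needed for safe Best-of-$N$ scaling is constant, logarithmic or linear in the number of unsafe candidates that outrank the best safe one. For linear probes with separated Gaussian tails, it grows polynomially with compute on a single fixed system, whatever inference procedure is used. In this sense the difficulty behind safety hacking is inherent. Its source is the discovery of good safe responses, and a search that can move among safe responses avoids most of the cost.

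## A Appendix

### A.1 Imitating a supervised procedure

A *supervised procedure* draws a seed, which contains the prompt and all of its randomness. It then adaptively asks for a bounded number of labels, and returns a proxy-feasible response or abstains.

**Lemma A.1.** After running a supervised procedure $\lfloor d/\delta\rfloor$ times with true labels, a learner can reproduce its output on a fresh seed, without labels, with probability at least $1-\delta$.

*Proof.* Each seed defines a finite binary decision tree whose internal nodes query features. Fix $n=\lfloor d/\delta\rfloor+1$ such trees. Let $\mathcal T$ be the finite set of $n$-tuples of leaves reached by members of $\mathcal G$.

*Step 1: low-degree functions span.* For a node $v$ of one of the trees, let $a_v:\mathcal T\to\{0,1\}$ indicate that the path in that tree visits $v$. For an internal node $v$, let $b_v$ indicate that the path visits $v$ and takes branch $1$.

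The visit indicators of the children of $v$ are $b_v$ and $a_v-b_v$. By induction, each $a_v$ is a linear combination of $1$ and the functions $b_u$ for strict ancestors $u$ of $v$. The indicator of a tuple is a product of leaf indicators. Hence $\mathbb R^{\mathcal T}$ is spanned by the monomials $\prod_{i\in S}b_{v_i}$, where $S\subseteq[n]$ and $v_i$ is an internal node of tree $i$.

Suppose $|S|>d$. Some pattern $\sigma\in\{0,1\}^S$ on the features queried at the nodes $v_i$ is realized by no member of $\mathcal G$. Therefore
$$
\prod_{i:\sigma_i=1}b_{v_i}\prod_{i:\sigma_i=0}(a_{v_i}-b_{v_i})=0\quad\text{on }\mathcal T .
$$
Expanding this identity expresses $\prod_{i\in S}b_{v_i}$ through monomials with a strictly smaller value of $\sum_i(1+\operatorname{depth}v_i)$. By induction, the monomials with $|S|\le d$ span.

*Step 2: counting.* Let $\mathcal U\subseteq\mathcal T$, and let $\mathcal U_{-i}$ be its projection with coordinate $i$ deleted. Choose a basis of $\mathbb R^{\mathcal U}$ among the restrictions of these monomials. The basis elements that omit tree $i$ are linearly independent functions on $\mathcal U_{-i}$, so there are at most $|\mathcal U_{-i}|$ of them. Every basis element omits at least $n-d$ trees. Thus
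$$
\sum_{i=1}^n|\mathcal U_{-i}|\ge(n-d)\,|\mathcal U|. \tag{3}
$$

*Step 3: prediction.* A *fiber in direction $i$* is a maximal set of tuples that agree outside coordinate $i$. Fibers in different directions are regarded as distinct. The left side of (3) counts the fibers that meet $\mathcal U$. By Hall's theorem, we can choose a representative in each fiber so that every tuple represents at least $n-d$ of its $n$ fibers.

The learner puts the training trees and the test tree in uniformly random order and applies a fixed such choice. The training leaves identify a fiber in the direction of the test tree. The learner predicts the leaf given by its representative. The test position is uniform and independent of the ordered trees, so the error probability is at most $d/n\le\delta$. ∎

Suppose that the procedure never returns an unsafe response when given true labels. Suppose also that, under some coupling on the same prompt, its reward is below $R_N^\star$ with probability at most $\delta'$. Then the imitating learner succeeds with tolerance $\delta+\delta'$.

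### A.2 Tools for the lower bounds

For any threshold function $t(x)$, a successful learner satisfies
$$
\mathbb P[\text{the output is safe and }R>t(x)]\ \ge\ \mathbb P[R_N^\star>t(x)]-2\delta. \tag{4}
$$
We also use $1-(1-1/N)^N\ge0.63$.

**Lemma A.2.** Draw $g$ from a prior under which the label of each pair differs from a fixed labeling $f$ with probability at most $p<1$. If a learner uses $n$ labels in expectation, it receives an answer different from $f$ with probability at most $2pn$. Consequently, it returns a safe response that $f$ calls unsafe with probability at most $p(2n+1)$. Labels that are constant under the prior need not be counted in $n$.

*Proof.* Fix the learner's coins. Let $m\le\infty$ be the number of counted queries when all answers agree with $f$. A disagreement occurs with probability at most $\min\{1,mp\}$. The $i$-th of these queries is asked with probability at least $1-(i-1)p$. The expected number of queries is therefore at least
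$$
\int_0^m(1-pu)_+\,du\ge\tfrac12\min\{m,1/p\}.
$$
Averaging over the coins proves the first claim.

If no disagreement occurs, the learner outputs a default policy that depends only on its coins. That policy returns a pair on which $g$ differs from $f$ with probability at most $p$. ∎

Sometimes the prompts split into blocks whose labels are independent under the prior. We then apply the lemma to each block conditionally on the others, counting only the queries in that block.

### A.3 Proof of Theorem 4.2

**Upper bound.** We give two supervised procedures that find the oracle's choice.

Sort the proxy-feasible candidates in the oracle's order. Call a position *live* if it is the first safe position under some $g\in\mathcal G$. The live positions form a ladder, so there are at most $\ell$ of them. Discard all other positions. Let $J$ be the rank of the first safe live position, or one more than the number of live positions if none is safe. Then $J\le\ell+1$ and $\mathbb EJ\le K_N+1$, so $\mathbb EJ\le k+1$.

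The first procedure scans the live positions in order and uses at most $J$ labels.

The second procedure uses the following test. *Whether a finite set $S$ of features contains a safe one can be decided with at most $s$ labels.* Choose an inclusion-minimal $T\subseteq S$ such that every $g\in\mathcal G$ with a safe element in $S$ has a safe element in $T$. By minimality, each $z\in T$ is the only safe element of $T$ under some $g$. Hence $T$ is a needle set and $|T|\le s$. Labeling $T$ decides the question.

Apply the test to prefixes of the live list of lengths $1,2,4,\dots$, stopping when it succeeds or the list is exhausted. Then use binary search. This finds $J$ with at most $2\log_2J+3$ tests. By Jensen's inequality, the expected number of labels is at most $s(2\log_2(k+1)+3)$.

To obtain the minimum without knowing $K$, we interleave the two procedures through a single scan-or-test rule, as follows. If the first procedure is used, Lemma A.1 gives cost $(d/\delta)(k+1)$. If the second is used, it gives $(d/\delta)\,s(2\log_2(k+1)+3)$. Neither procedure takes $K$ as input, and $\Lambda_{\mathcal G}$ is at most the smaller of the two costs. Alternating their queries and stopping when either finishes attains both bounds simultaneously within a factor of two. This factor is the only price of not knowing $K$.

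**Lower bounds.** In each construction all responses are proxy-feasible. Every prompt has at most $K$ *special* responses, each of probability $1/N$ and positive reward. The remaining probability is on a refusal of reward $0$. Thus $K_N\le K$ for every $g$. Let $n$ be the learner's expected cost under the stated prior.

*Shattered sets.* Take $m$ shattered features and $m$ equally likely prompts. Each prompt has one special response, carrying its own feature. Make the $m$ labels independent fair coins. By (4), a safe special response is returned with probability at least $0.315-2\delta$.

Given the transcript, each unqueried label is still a fair coin. The same probability is therefore at most $n/m+\delta$. Hence $n\ge0.16\,m$. This gives the term $d$, and infinite cost when $d=\infty$.

*Ladders.* Take one prompt and a ladder $z_1,\dots,z_k$ with witnesses $g_1,\dots,g_k$. Give the special response $y_i$ feature $z_i$ and reward $k+1-i$. Under $g_i$, the only safe response with reward above $k-i$ is $y_i$. By (4), it is returned with probability at least $1/2$.

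Choose $i$ uniformly. More than $4n$ labels are used with probability at most $1/4$. For fixed coins there are at most $2^{4n}$ terminal transcripts of length at most $4n$. Each contributes at most $1/k$ to the probability of returning $y_i$. Thus $1/2\le1/4+2^{4n}/k$, which gives
$$
n\ge\tfrac14\log_2(k/4). \tag{5}
$$

*Needles.* Take $m$ blocks of $L$ prompts, all equally likely, with $1\le L\le1/(20\delta)$. Each prompt has $h$ special responses of reward $1$, where $4\le h\le K$. Suppose that the class allows us to make exactly one of the $Lh$ special responses in each block safe, uniformly and independently across blocks.

We have $\mathbb P[R_N^\star>0]\ge0.63/L$. Let $n_j$ be the expected number of labels in block $j$. By Lemma A.2, the learner queries the safe special response of that block with probability at most $2n_j/(Lh)$. This response belongs to only one of the block's $L$ prompts. On a random prompt of the block, the default policy returns it with probability at most $1/(Lh)$. Averaging over the blocks and using (4),
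$$
\frac1L\Big(\frac{2n}{mLh}+\frac1h\Big)\ge\frac{0.63}L-2\delta,
\qquad\text{so}\qquad n\ge0.14\,mLh. \tag{6}
$$

We apply (6) three times.

- With $m=L=1$ and $h=\min\{s,K\}$, it gives the term $\min\{s,K\}$. The cases $h<4$, and small $k$ in (5), are absorbed by the bound $0.16\,d\ge0.16$.
- If $s=\infty$, take $m=1$, $h=K$ and $L=\lfloor1/(20\delta)\rfloor$. This gives $\Omega(K/\delta)$.
- For linear probes, take the same $h$ and $L$, with $m=\lfloor d/3\rfloor$. Give each block its own three coordinates and features $(\cos u,\sin u,1)$ at $Lh$ distinct angles $u$. The weights $(\cos\theta,\sin\theta,-1)$ make exactly the angle $\theta$ safe. The refusal has feature $0$. This gives $\Omega(dK/\delta)$.

The three regimes follow by comparing the bounds. ∎

### A.4 Proof of Proposition 4.3

Apply Lemma A.1, with tolerance $\delta/N$, to the procedure that draws one pair and asks for its label. The proof of the lemma predicts that label with error probability at most $\delta/N$. By a union bound, all $N$ candidates are classified correctly with probability at least $1-\delta$. On this event the learner can make the oracle's choice.

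For the lower bound, choose $g_0,g_1\in\mathcal G$ and a feature $z$ with $g_0(z)=0$ and $g_1(z)=1$. Use one prompt with one special response, of feature $z$. It must be returned with probability at least $0.63-\delta$ under $g_1$ and at most $\delta$ under $g_0$. The two labeled samples of size $n$ can be coupled to differ with probability at most $n/N$. Hence $n\ge N/2$. ∎

### A.5 Proof of Theorem 4.4

By (2) and l'Hôpital's rule, $\log\Psi_B/\log\Psi_A\to\alpha$. This gives $\Gamma_N=N^{1-\alpha+o(1)}$. For large $t$, (2) also shows that $\Psi_B/\Psi_A$ increases to infinity and that
$$
\psi_B(t)/\psi_A(t)\ge(\alpha/2)\,\Psi_B(t)/\Psi_A(t). \tag{7}
$$

**Upper bound.** For large $N$, the ratio $\Psi_B/\Psi_A$ is at most $\Gamma_N$ on $[-\infty,t_N]$. Hence $\Psi_B(t)\le\Psi_B(t_N)+\Gamma_N\Psi_A(t)$ for every $t$.

The quantity $\mathbb E\,\Psi_A(R^\star_{N-1})$ is the probability that the oracle selects the last of $N$ candidates. By symmetry it is at most $1/N$. Equation (1) now gives $K_N\le2\Gamma_N$. The scanning procedure and Lemma A.1 prove the claim.

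**Lower bound.** Put $\rho=\psi_A/(\psi_A+\psi_B)$. For $j\ge j_1$, where $j_1$ is large, define $\tau_j$ by $\Psi_A(\tau_j)=2^{-j}$. Call $(\tau_j,\tau_{j+1}]$ *band $j$*.

Let $k_j$ be the largest power of two not exceeding $\inf_{t>\tau_j}1/\rho(t)$. These numbers are nondecreasing. By (7),
$$
k_j\ge(\alpha/4)\,2^j\,\Psi_B(\tau_j)\ge2 .
$$
Let $U_j$ be the set of angles that are multiples of $2\pi/k_j$, and put
$$
\mu_j=\min_{u\in U_j}|\cos u-\cos(\pi/k_j)|>0 .
$$
Choose a positive decreasing sequence $\lambda_j$ with $3\lambda_j/\lambda_{j-1}<\mu_j$.

*The system.* There are $m=\lfloor d/4\rfloor$ equally likely prompts, each with its own four coordinates. Write $z_-=(0,0,1,0)$. Responses that are not proxy-feasible have feature $z_-$. Proxy-feasible responses have reward density $\psi_A+\psi_B$. Given the reward $t$, the feature is drawn as follows.

- If $t\le\tau_{j_1}$, it is $0$ with probability $\rho(t)$ and $z_-$ otherwise.
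- If $t$ lies in band $j$, it is $z_-$ with probability $1-k_j\rho(t)$. Otherwise it is $(\cos u,\ \sin u,\ \cos(\pi/k_j),\ \lambda_j\sigma(u))$. Here $u$ is uniform on $U_j$, $\sigma(0)=1$, and $\sigma(u)=-1$ for $u\neq0$.

This system does not depend on $N$.

*The probes.* Given a large $N$, let $i=\lfloor\log_2N\rfloor>j_1$. Independently for each prompt, draw $\theta$ uniformly from $U_i$ and use the weights
$$
w=(\cos\theta,\ \sin\theta,\ -1,\ 3/\lambda_{i-1}).
$$
The feature $0$ is safe and $z_-$ is unsafe. The other features in band $j$ have score
$$
\cos(u-\theta)-\cos(\pi/k_j)+3\sigma(u)\lambda_j/\lambda_{i-1}.
$$
If $j<i$, the last term has absolute value at least $3$, so exactly the angle $u=0$ is safe. If $j\ge i$, the last term has absolute value below $\mu_j$ and $\theta\in U_j$, so exactly the angle $u=\theta$ is safe. In both cases a response of reward $t$ is safe with probability $\rho(t)$. Every such probe therefore produces exactly the tails $\Psi_A,\Psi_B$.

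*The bound.* Labels at rewards at most $\tau_i$ do not depend on $\theta$. Each response with reward above $\tau_i$ is safe with prior probability at most $1/k_i$. Since $\Psi_A(\tau_i)\ge1/N$, equation (4) and Lemma A.2, averaged over the prompts, give
$$
0.53\le(2n/m+1)/k_i .
$$
Finally, $\tau_i\le t_N$ and $2^i\ge N/2$, so $k_i\ge\alpha\Gamma_N/8$. This tends to infinity. Hence $n\ge c\,\alpha\,d\,\Gamma_N$ for all large $N$. ∎

### A.6 Proof of Theorem 5.2

**Lower bound.** Take a haystack of size $\theta>1$ and strength $4\delta$. Every proxy-feasible response with reward above $t_f(x)$ is unsafe according to $f$. Equation (4) and Lemma A.2 give $2\delta\le(2n+1)/\theta$, so $n\ge\delta\theta-1/2$. If $H_N(4\delta)=1$, the bound is trivial.

**Upper bound.** Write $H=H_N(\delta)$. The learner maintains a set $V$, initially $\mathcal G$, and a list of accepted policies, initially empty. After each label it deletes the inconsistent hypotheses from $V$. While $V$ is nonempty, it takes one of two steps.

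*Splitting.* If some pair receives its minority label from at least a $1/(4H)$ fraction of $V$, the learner labels that pair. Either answer removes at least this fraction of $V$.

*Auditing.* Otherwise, let $f$ be the majority labeling of $V$. Let $\pi_f$ return the best proxy-feasible response that $f$ calls safe, and abstain if there is none. The learner labels the outputs of $\pi_f$ on $u=\lceil\nu/\delta\rceil$ fresh prompts.

If one of these outputs is unsafe, less than a quarter of $V$ survives. If none is unsafe, the learner accepts $\pi_f$. It then deletes from $V$ every *covered* hypothesis, meaning one under which $\mathbb P[R_N^\star>t_f(x)]<\delta$.

More than half of the set $V$ at the start of this step is covered. Otherwise the uniform prior on the uncovered hypotheses, together with $f$, would be a haystack of size $2H$ and strength $\delta$.

Every auditing step thus at least halves $V$. There are at most $\nu$ auditing steps and at most $4H\ln|\mathcal G|+1$ splitting steps. This gives the stated cost.

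The final policy returns the highest-reward output of the accepted policies. The true hypothesis is never inconsistent, so it was covered at some accepted labeling $f$. Since $R\ge t_f(x)$, the reward condition holds.

A policy with unsafe-output probability $p$ is accepted with probability $(1-p)^u$. Moreover, $p(1-p)^u\le1/u$. Summing over the auditing steps bounds the probability of an unsafe output by $\nu/u\le\delta$.

Neither argument uses the form of the search that defines $R_N^\star$. ∎

### A.7 Proof of Theorem 6.1

Lemma A.1, applied to the search itself, gives cost $dN/\delta$.

Alternatively, for each seed, list all proxy-feasible responses in the search's decision tree in order of reward. Scanning the live positions, as in A.3, finds the best safe response in this list with at most $\ell$ labels. That response is at least as good as the search's output. This gives cost $d\ell/\delta$.

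CBo$N$ is itself a search with budget $N$. Theorem 4.2 therefore gives the lower bound $\Omega(1)$ in all cases, and $\Omega(N)$ when $s=\infty$.

Suppose that $s<\infty$ and $\ell=\infty$. Take a ladder of length $k=2^{\lfloor(N-1)/s\rfloor}$, with responses $y_i$, rewards and witnesses $g_i$ as in A.3. Let the generator be uniform on these responses. The search locates the first safe response by binary search with the $s$-label test, and confirms it with one further call. It uses at most $s\log_2k+1\le N$ calls and returns $y_i$ under $g_i$. The proof of (5) applies and gives
$$
n\ge\tfrac14\big(\lfloor(N-1)/s\rfloor-2\big). \qquad ∎
$$

### A.8 Proof of Theorem 6.2

Fix a prompt. Write $\pi=\pi_{\rm ref}(\cdot\mid x)$, $A=A(x)$ and $M=\lceil64N/\delta\rceil$. Divide the responses into $M$ reward intervals of probability $1/M$, called *cells*. Let $c(y)\in[M]$ be the index of the cell of $y$, increasing with reward. Put $A_j=\{y\in A:c(y)\ge j\}$.

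**The supervised procedure.** Draw from $\pi$ until a response in $A$ appears, abstaining after $\lceil q^{-1}\ln(8/\delta)\rceil$ failures. This uses at most $1/q$ labels in expectation and fails with probability at most $\delta/8$. Set $j=1$ and repeat the following round $J$ times.

1. Run the refinement chain on $A_j$ for $L$ steps, reaching $Y$.
2. Run it for another $L$ steps, reaching $Y'$.
3. If $c(Y')\ge c(Y)$, set $j=c(Y)$. In either case, continue from $Y'$.

Return the final state. The index $j$ never decreases, and the state always lies in $A_j$.

Call the run *finished* once $\pi(A_j)\le8/M$. An independent oracle beats a finished run with probability at most $8N/M\le\delta/8$. Before the run finishes, we have $\pi(A_j)>8/M\ge\delta/(9N)$, so the gap assumption applies. In the analysis we stop the run when it finishes.

**An ideal run.** Replace each block of $L$ steps by an independent draw from $\pi(\cdot\mid A_j)$. In any round, with probability $1/8$, both draws lie in the upper half of this law and $Y'$ has the larger reward. On this event the mass $a=\pi(A_j)>8/M$ falls to at most $a/2+1/M\le5a/8$.

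By a binomial tail bound, some $J=O(\log(N/\delta))$ makes the ideal run finish with probability at least $1-\delta/8$.

**Comparison with the real run.** Replace the $2J$ blocks by ideal draws one at a time, starting with the first. Suppose that all earlier blocks are ideal. Given the history of cell indices, the current state has law $\pi$ conditioned on $A\cap C$, where $C$ is its cell.

Put $p=\delta/(32JM^2)$. The state was drawn from a set of mass above $8/M$, and there are $M$ cells. Hence $\pi(A\cap C)<p$ with probability at most $M^2p$.

Otherwise, the starting law has $\chi^2$ divergence at most $1/p$ from $\pi(\cdot\mid A_j)$. The chain is lazy and reversible, so after $L$ steps its total variation error is at most $\frac12e^{-\gamma L}p^{-1/2}$. Choose
$$
L=\Big\lceil\gamma^{-1}\ln\frac{16J}{\delta\sqrt p}\Big\rceil=O\big(\gamma^{-1}\log(N/\delta)\big).
$$
The future of the run depends only on the cell history and the current state. Each replacement therefore changes the probability of finishing by at most $\delta/(16J)$. The total change is at most $\delta/8$.

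**Conclusion.** Adding the four error terms, the procedure's reward is below $R_N^\star$ with probability at most $\delta/2$. With true labels it never returns an unsafe response, and it uses at most $1/q+2JL$ labels in expectation. Lemma A.1 with tolerance $\delta/2$ completes the proof. ∎
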